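# Step Size Control and Sharp Worst-Case Rates for Strongly Monotone Set-Valued Mixed Quasi-Variational Inequalities on Proper Domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Al-Shemas and Billups added step sizes to an iterative method for the generalized nonlinear set-valued mixed quasi-variational inequality in order to accommodate empty values. Their convergence theorem assumes that the steps have a divergent sum, and its Lipschitz hypotheses force the domain to be the whole space. We extend the theorem, with a weaker condition on the constants, to data that are Lipschitz and strongly monotone only on a domain $D$ equal to the closure of its interior. Nagumo's tangency condition is then necessary and sufficient for the method to be able to converge to a solution, from every start, along a path interior to $D$. Under this condition, explicit steps give an error $O(K^{-\theta/(L-\theta)})$ after a prescribed number $K$ of iterations, where $0<\theta<L$ are monotonicity and Lipschitz constants of the residual. No choice of steps improves this worst-case order, even on convex planar domains. In infinite dimensions, neither does any deterministic method that only evaluates the mappings. For convex $D$, a modified method that uses the radius of a ball in $D$ about the starting point converges linearly.

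## 1 Introduction

Many extensions of the variational inequality are covered by the generalized nonlinear set-valued mixed quasi-variational inequality (GNSVMQVI) of Huang, Bai, Cho and Kang [11]. Let $H$ be a real Hilbert space, and let $2^H$ denote the family of all its subsets, including the empty set. The data are mappings $S,T,G:H\to2^H$, $p:H\to H$, $N:H\times H\to H$ and $A:H\times H\to 2^H$, with each $A(\cdot,z)$ maximal monotone. One seeks $u\in H$, $x\in S(u)$, $y\in T(u)$ and $z\in G(u)$ such that

$$0\in N(x,y)+A(p(u),z). \tag{1}$$

Let $D$ be the set of points at which $S$, $T$ and $G$ are all nonempty. An iteration for (1) cannot continue once it leaves $D$. Al-Shemas and Billups [1] therefore damped the method of [11] with step sizes $\alpha_n$ that keep the iterates in the interior of $D$. Their main result [1, Theorem 4.5] gives strong convergence under Lipschitz and monotonicity hypotheses, provided that $\sum\alpha_n=\infty$.

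That result leaves the case $D\ne H$ open. A nonempty set is at infinite Hausdorff distance from the empty set, so the global Lipschitz hypotheses of [1] imply $D=H$. If they are imposed only on $D$, steps with a divergent sum need not exist. For example, if $D=[0,1]$ and the iteration is $u_{n+1}=u_n+\alpha_n(2-u_n)$, staying in $D$ forces $\sum\alpha_n\le1$. There is also a restriction on $S$: as Liu and Li [13] observed for hypotheses of this type, they make $N(S(\cdot),y)$ single-valued.

This paper determines when suitable steps exist, how to choose them, and how fast the method can then converge. We assume that $D$ is the closure of its interior. The values of $S,T,G$ must be closed, but need not be convex or bounded. Under the Lipschitz and monotonicity assumptions of Section 2 and a condition $\theta>0$ on their constants, we prove the following.

* Theorem 4.5 contains the theorem of [1], weakens its condition on the constants, and allows $N(S(\cdot),y)$ to be set-valued. It shows that a solution can be reached along an interior path from every start if and only if a tangency condition holds on $\partial D$.
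* Under tangency, Corollary 4.6 gives steps whose error after a prescribed number $K$ of iterations is $O(K^{-\nu})$, with an explicit exponent $\nu$.
* Theorem 5.1 gives matching worst-case lower bounds. They apply to all step sizes on convex planar domains, and to all deterministic methods using $K$ evaluations when $\dim H\ge K+3$.
* Under tangency and convexity of $D$, Theorem 4.7 obtains linear convergence by adding a small pull toward the starting point. No projection onto $D$ is used.

The tangency condition is due to Nagumo [15], and its use in existence theory is classical. For convex sets it amounts to weak inwardness (Caristi [2]). Deimling [5] used it to obtain zeros of accretive operators. Lim [12] and Frigon [8] proved fixed point theorems for set-valued contractions under inwardness conditions. Our contribution concerns the iteration and its complexity. The closest algorithmic work we know is that of Colao and Marino [4], who control the steps of the Krasnoselskii–Mann method for a single-valued, nonexpansive, inward mapping on a strictly convex set. Horváth, Song and Terlaky [10] study step lengths for which discretizations preserve invariant sets, notably polyhedra, ellipsoids and Lorentz cones. We do not claim that $\theta>0$ is necessary for solvability. For everywhere defined single-valued quasi-variational inequalities, Nesterov and Scrimali [17] cover a larger range of constants by a different method.

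## 2 Preliminaries

For a maximal monotone mapping $B$ and $\rho>0$, the resolvent $J^B_\rho=(I+\rho B)^{-1}$ is single-valued and defined on $H$. Both $J_\rho^B$ and $2J^B_\rho-I$ are nonexpansive [14]. We write $\operatorname{dist}(u\mid X)=\inf_{v\in X}\|u-v\|$ and

$$M(X,Y)=\max\Big\{\sup_{u\in X}\operatorname{dist}(u\mid Y),\ \sup_{v\in Y}\operatorname{dist}(v\mid X)\Big\}.$$

Let $\Omega=\operatorname{int}D$ and $d(u)=\operatorname{dist}(u\mid H\setminus D)\in[0,\infty]$. Thus $d(u)>0$ exactly when $u\in\Omega$. We will use Edelstein's theorem [7]: the points that have a nearest point in a given nonempty closed subset of $H$ are dense in $H$.

The following assumptions are in force throughout. The constants $\delta,\zeta,\rho$ are positive and the others are nonnegative.

**(A1)** $D=\overline\Omega\neq\emptyset$, and $S,T,G$ have closed values.

**(A2)** For $u,u'\in D$,
$$\langle p(u')-p(u),u'-u\rangle\ge\delta\|u'-u\|^2,\qquad \|p(u')-p(u)\|\le\sigma\|u'-u\|.$$
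Also, $N$ is Lipschitz in its first and second arguments, with constants $\beta$ and $\xi$.

**(A3)** For $u,u'\in D$, $M(T(u'),T(u))\le\gamma\|u'-u\|$ and $M(G(u'),G(u))\le\mu\|u'-u\|$.

**(A4)** For $u,u'\in D$, $x\in S(u)$, $y\in H$ and $\epsilon>0$, there is $x'\in S(u')$ with
$$\|x'-x\|\le(1+\epsilon)\eta\|u'-u\|,\qquad \langle N(x',y)-N(x,y),u'-u\rangle\ge\zeta\|u'-u\|^2 .$$

**(A5)** For $w,z,z'\in H$, $\|J_\rho^{A(\cdot,z')}(w)-J_\rho^{A(\cdot,z)}(w)\|\le\lambda\|z'-z\|$.

If $D$ is merely closed with nonempty interior, one obtains $D=\overline\Omega$ by restricting the mappings to $\overline\Omega$.

Assumption (A4) follows the idea of the relaxed one-sided Lipschitz condition [6]. It asks for monotonicity along one nearby choice of $x'$, whereas [1] asks for it along every choice. For instance, with $N(x,y)=x+y$ it admits any finite union $S$ of strongly monotone Lipschitz branches.

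## 3 Iterative Algorithms

A *state* at $u\in D$ is a quadruple $U=(u,x,y,z)$ with $x\in S(u)$, $y\in T(u)$ and $z\in G(u)$. The norm of a quadruple is the sum of the norms of its components. Define the *residual*

$$\Gamma(u,x,y,z)=-p(u)+J_\rho^{A(\cdot,z)}\big(p(u)-\rho N(x,y)\big). \tag{2}$$

It is continuous on $D\times H^3$. Let $F(u)$ be the set of residuals of the states at $u$. The definition of the resolvent gives the following.

**Lemma 3.1** ([11, Lemma 3.1]) *A state $U$ solves (1) if and only if $\Gamma(U)=0$.*

A state $U'=(u',x',y',z')$ is an *$\epsilon$-successor* of $U$ if, with $h=u'-u$,

$$\begin{gathered}\|x'-x\|\le(1+\epsilon)\eta\|h\|,\quad \|y'-y\|\le(1+\epsilon)\gamma\|h\|,\quad \|z'-z\|\le(1+\epsilon)\mu\|h\|,\\ \langle N(x',y')-N(x,y'),h\rangle\ge\zeta\|h\|^2 .\end{gathered}\tag{3}$$

For $\epsilon>0$, a successor exists at every $u'\in D$: choose $y',z'$ by (A3), and then $x'$ by (A4).

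**Algorithm 1**

**Step 0** Take a state $U_0$ with $u_0\in\Omega$, and set $n=0$.

**Step 1** Put $\Gamma_n=\Gamma(U_n)$, choose $\alpha_n\in(0,1]$, and let
$$u_{n+1}=u_n+\alpha_n\Gamma_n. \tag{4}$$
If $u_{n+1}\notin\Omega$, the run *breaks down*.

**Step 2** Choose $\epsilon_{n+1}\in[0,1]$ and an $\epsilon_{n+1}$-successor $U_{n+1}$ of $U_n$ at $u_{n+1}$. Increase $n$ by one and go to Step 1.

**Algorithm 2** Fix $\alpha,\omega>0$ and proceed as in Algorithm 1, with (4) replaced by
$$u_{n+1}=u_n+\alpha\Gamma_n+\omega\|\Gamma_n\|(u_0-u_n). \tag{5}$$

**Discussion** Algorithm 1 is the method of [1], with its selection rule adapted to (A4). Under the hypotheses of [1], every selection allowed there satisfies (3).

We call a run *interior* if it never breaks down and every segment $[u_n,u_{n+1}]$ lies in $\Omega$. For convex $D$, the requirement on segments is automatic. For Algorithm 1 we write $t_n=\sum_{i<n}\alpha_i$.

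## 4 Existence and Convergence Theorems

**Definition 4.1** *The* tangency condition *holds if*
$$\liminf_{t\downarrow0}\frac{\operatorname{dist}(v+tg\mid D)}{t}=0\qquad\text{for all }v\in\partial D,\ g\in F(v). \tag{T}$$

Assumptions (A2) and (A4) imply $\delta\le\sigma$ and $\zeta\le\beta\eta$. Introduce the complex numbers
$$a=\delta+i\sqrt{\sigma^2-\delta^2},\qquad b=\rho\zeta-i\rho\sqrt{\beta^2\eta^2-\zeta^2},$$
and set
$$\ell=\tfrac12|a-b|+\rho\xi\gamma+\lambda\mu,\qquad \theta=\frac{\delta+\rho\zeta}2-\ell,\qquad L=\frac{\sigma+\rho\beta\eta}2+\ell,\qquad \chi=L-\theta\ge0,$$
$$q(\alpha)=\tfrac12|1-\alpha a|+\tfrac12|1-\alpha b|+\alpha\ell .$$
The function $q$ is convex, with $q(0)=1$ and $q'(0)=-\theta$. The inequality $\sqrt{1+s}\le1+s/2$ gives
$$q(\alpha)\le1-\theta\alpha+L^2\alpha^2. \tag{6}$$

Our condition on the constants is $\theta>0$. Condition (11) of [1] reads
$$\theta_0:=1-2|1-a|-|1-b|-\lambda\mu-\rho\xi\gamma>0,$$
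after the misprinted $\xi$ under its second square root is replaced by $\zeta$, as in the proof given there. Convexity of $q$ and the inequality $|a-b|\le|1-a|+|1-b|$ yield
$$\theta\ge1-q(1)\ge\theta_0+|1-a|. \tag{7}$$
So $\theta_0>0$ implies $\theta>0$. The converse fails, for example when $a=b=2$ and $\rho\xi\gamma+\lambda\mu<2$.

Three lemmas precede the main theorem. The numbers $c_0,c_1,c_2,C$ below depend only on the constants in (A2)–(A5).

**Lemma 4.2** *There is $c_0>0$ with the following property. Let $U'$ be an $\epsilon$-successor of $U$, with $\epsilon\in[0,1]$, and put $h=u'-u$ and $\Delta=\Gamma(U')-\Gamma(U)$. Then, for all $\alpha\ge0$,*
$$\|\Delta\|\le(L+c_0\sqrt\epsilon)\|h\|,\qquad \langle\Delta,h\rangle\le-(\theta-c_0\sqrt\epsilon)\|h\|^2,$$
$$\|h+\alpha\Delta\|\le\big(q(\alpha)+c_0\alpha\sqrt\epsilon\big)\|h\|.$$

**Proof** First let $\epsilon=0$. Put $P=p(u')-p(u)$ and $Q=\rho(N(x',y')-N(x,y'))$. Expanding squares and using (A2) and (3), we obtain, for $s,t\ge0$,
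$$\|sh-tP\|\le|s-ta|\,\|h\|,\qquad \|sh-tQ\|\le|s-tb|\,\|h\|. \tag{8}$$
The segment $[a,b]$ meets the real axis at some $s>0$. Taking this $s$ and $t=1$ gives $\|P-Q\|\le|a-b|\,\|h\|$.

Replacing $(y,z)$ by $(y',z')$ changes $\Gamma(u,x,y,z)$ by at most $(\rho\xi\gamma+\lambda\mu)\|h\|$. Since $2J_\rho^{A(\cdot,z')}-I$ is nonexpansive, the difference $\Gamma(U')-\Gamma(u,x,y',z')$ lies within $\frac12\|P-Q\|$ of $-P+\frac12(P-Q)$. Hence
$$\Delta=-\tfrac12(P+Q)+E,\qquad\|E\|\le\ell\|h\|.$$
The first two assertions now follow from (A2) and (3). The third follows from (8) with $s=1$ and $t=\alpha$.

For $\epsilon>0$, apply the same argument with $\eta,\gamma,\mu$ multiplied by $1+\epsilon$. This changes $b$ and $\ell$ by at most a constant times $\sqrt\epsilon$. □

Letting $\epsilon\downarrow0$ shows that
$$M(F(u),F(u'))\le L\|u-u'\|\qquad(u,u'\in D). \tag{9}$$

**Lemma 4.3** *Suppose that each $U_{n+1}$ is a $1$-successor of $U_n$, that $\sum\|u_{n+1}-u_n\|<\infty$, and that $\Gamma(U_n)\to0$. Then $U_n$ converges to a solution $U_*$ of (1), and*
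$$\|U_n-U_*\|\le c_1\sum_{i\ge n}\|u_{i+1}-u_i\|,\qquad c_1=1+2(\eta+\gamma+\mu).$$

**Proof** Convergence and the estimate follow from (3). Since $D$ is closed, $u_*\in D$. Let $U_n'$ be a $1$-successor of $U_n$ at $u_*$. Then $\|U_n'-U_n\|\le c_1\|u_*-u_n\|\to0$, so $U_n'\to U_*$. The sets $S(u_*),T(u_*),G(u_*)$ are closed, so $U_*$ is a state. Its residual vanishes by continuity. □

The next lemma limits how much one step can reduce the distance to the complement of $D$. It requires no smoothness or convexity of $D$. The proof begins with the nearest point argument of flow invariance theory [3, Chapter 4].

**Lemma 4.4** *Assume (T). For $u\in D$, $g\in H$ and $s>0$,*
$$d(u+sg)\ \ge\ e^{-Ls}d(u)-s\operatorname{dist}(g\mid F(u))-\tfrac12Ls^2\|g\|. \tag{10}$$

**Proof** We may assume $D\ne H$. Write $\phi(w)=\operatorname{dist}(w\mid D)$. We first show that, for $w,g'\in H$, $v\in D$ and $t>0$,
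$$\phi(w+tg')^2\le\phi(w)^2+2t\phi(w)\big[\operatorname{dist}(g'\mid F(v))+L\|w-v\|+L\phi(w)\big]+t^2\|g'\|^2. \tag{11}$$
By Edelstein's theorem and continuity in $w$, we may suppose that $w$ has a nearest point $v'\in D$.

Every $f\in F(v')$ satisfies $\langle f,w-v'\rangle\le0$. This is trivial if $w=v'$. Otherwise $v'\in\partial D$, and it follows from (T) by letting $r\downarrow0$ in
$$\|w-v'\|\le\|w-v'-rf\|+\phi(v'+rf).$$
Thus $\langle g',w-v'\rangle\le\phi(w)\operatorname{dist}(g'\mid F(v'))$. By (9), the last distance is at most the bracket in (11). Expanding $\|w+tg'-v'\|^2$ proves (11).

Now put $\kappa=\operatorname{dist}(g\mid F(u))$. Fix $w_0\notin D$ and a positive integer $n$, and let $t=s/n$. We construct a polygon $w_0,\dots,w_n$ running backward from $w_0$. Given $w_j$, put $\phi_j=\phi(w_j)$ and choose $v_j\in D$ with $\|v_j-w_j\|\le\phi_j+t$. By (9), some $f_j\in F(v_j)$ satisfies
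$$\|f_j-g\|\le\kappa+L\|w_j-u\|+L(\phi_j+2t).$$
Hence the segment $[g,f_j]$ contains a point $g_j$ with
$$\|g_j-g\|\le\kappa+L\|w_j-u\|,\qquad\|g_j-f_j\|\le L(\phi_j+2t).$$
Set $w_{j+1}=w_j-tg_j$.

The numbers $r_j=\|w_j-u-(s-jt)g\|$ satisfy
$$r_{j+1}\le(1+Lt)r_j+t\kappa+Lt(s-jt)\|g\|.$$
Therefore
$$r_j\le e^{Ls}\big(r_0+s\kappa+\tfrac12Ls(s+t)\|g\|\big),\qquad 0\le j\le n. \tag{12}$$
In particular, $w_j$, $g_j$ and $\phi_j$ are bounded independently of $j$ and $n$.

Apply (11) with $w=w_{j+1}$, $g'=g_j$ and $v=v_j$. Since $\phi_j\le\phi_{j+1}+t\|g_j\|$, the bracket is at most $3L\phi_{j+1}+3Lt(1+\|g_j\|)$. So, with $C'$ independent of $j$ and $n$,
$$\phi_j^2\le(1+6Lt)\phi_{j+1}^2+C't^2,\qquad\text{whence}\qquad 0<\phi_0^2\le e^{6Ls}(\phi_n^2+C'st).$$
For large $n$ this forces $w_n\notin D$, and thus $d(u)\le r_n$. Let $n\to\infty$ in (12). The infimum of $r_0$ over $w_0\notin D$ is $d(u+sg)$, so (10) follows. □

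**Theorem 4.5** *Assume (A1)–(A5) and $\theta>0$, and consider Algorithm 1.*

*(i) Let $\bar\alpha>0$ satisfy $q(\bar\alpha)<1$. Suppose that a run does not break down, that $\epsilon_n\to0$, that $\alpha_n\le\bar\alpha$ for large $n$, and that $\sum\alpha_n=\infty$. Then $U_n$ converges strongly to a solution of (1).*

*(ii) Assume (T). There is $c_2>0$ such that every run with $\epsilon_{n+1}\le\alpha_n^2$ and*
$$\sum_{n=0}^\infty\alpha_n^2e^{\chi t_n}\le\tau:=\min\{1,\ c_2\,d(u_0)/\|\Gamma_0\|\} \tag{13}$$
*is interior. Here $\tau=1$ if $\Gamma_0=0$. If also $\sum\alpha_n=\infty$, the run converges to a solution $U_*$, and*
$$\|U_n-U_*\|\le C\|\Gamma_0\|e^{-\theta t_n}. \tag{14}$$
*For all sufficiently large $j$, the steps*
$$\alpha_n=\frac1{(n+j)\ln(n+j)} \tag{15}$$
*satisfy (13) and have a divergent sum.*

*(iii) The following are equivalent:*

* *(a) condition (T) holds;*
* *(b) from every initial state there is an interior run converging to a solution;*
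* *(c) from every initial state there is an interior run with $\sum\alpha_n=\infty$.*

**Proof** (i) Lemma 4.2, with $h=\alpha_n\Gamma_n$ and $\alpha=\alpha_n$, gives
$$\|\Gamma_{n+1}\|\le\big(q(\alpha_n)+c_0\alpha_n\sqrt{\epsilon_{n+1}}\big)\|\Gamma_n\|. \tag{16}$$
Put $\vartheta=(1-q(\bar\alpha))/(2\bar\alpha)$. By convexity of $q$, the factor in (16) is at most $1-\vartheta\alpha_n$ for large $n$. Thus $\Gamma_n\to0$, and for large $n$,
$$\vartheta\|u_{n+1}-u_n\|\le\|\Gamma_n\|-\|\Gamma_{n+1}\|.$$
The right side telescopes, so Lemma 4.3 applies.

(ii) Put $B=e^{L^2+c_0}$ and $c_2=1/(Le^LB)$. Condition (13) implies $\sum\alpha_n^2\le1$. By (6) and (16), as long as the run is defined,
$$\|\Gamma_n\|\le B\|\Gamma_0\|e^{-\theta t_n}. \tag{17}$$
If $D=H$, the run is interior. Otherwise Lemma 4.4 and (17) give, for $0<s\le\alpha_n$,
$$e^{L(t_n+s)}d(u_n+s\Gamma_n)\ \ge\ e^{Lt_n}d(u_n)-\frac{\|\Gamma_0\|}{2c_2}\,\alpha_n^2e^{\chi t_n}.$$
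By induction and (13), the left side is always at least $d(u_0)/2>0$. Hence the run is interior.

If $t_n\to\infty$, then (17) gives $\Gamma_n\to0$ and
$$\sum_{i\ge n}\alpha_i\|\Gamma_i\|\le B\|\Gamma_0\|e^\theta\int_{t_n}^\infty e^{-\theta t}\,dt .$$
Lemma 4.3 now proves (14).

The steps (15) have a divergent sum. For $j\ge4$ they satisfy $t_n\le\ln\ln(n+j)$. The sum in (13) is therefore at most $\sum_{i\ge j}i^{-2}(\ln i)^{\chi-2}$, which tends to zero as $j\to\infty$.

(iii) By (ii), (a) implies (b) and (c). Conversely, assume (b) or (c), and put $L_1=L+c_0$. Given $v\in\Omega$ and $0\ne g\in F(v)$, take such a run with $u_0=v$ and $\Gamma_0=g$. Lemma 4.2 gives $\|\Gamma_{n+1}-\Gamma_n\|\le L_1\alpha_n\|\Gamma_n\|$, and hence
$$\|\Gamma_n-g\|\le(e^{L_1t_n}-1)\|g\|.$$
In case (b) we have $\Gamma_n\to0$. So in both cases $\sup_n t_n\ge(\ln2)/L_1$.

For $0<t<1/(2L_1)$, choose $n$ with $t_n\le t<t_{n+1}$. The point $u_n+(t-t_n)\Gamma_n$ belongs to $D$ and lies within $t(e^{L_1t}-1)\|g\|$ of $v+tg$. Thus
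$$\operatorname{dist}(v+tg\mid D)\le2L_1t^2\|g\|,$$
which also holds for $g=0$. By (A1) and (9), this inequality passes to the limit for all $v\in\partial D$ and $g\in F(v)$. This proves (T). □

Under the hypotheses of [1], inequality (7) allows $\bar\alpha=1$. Part (i) therefore contains [1, Theorem 4.5], after discarding the finitely many iterations needed to reach $\epsilon_n\le1$.

When (T) holds, the steps can be chosen without knowing $d(u_0)$, $\theta$ or $L$. Use (15) with $\epsilon_{n+1}=\alpha_n^2$, and restart from $U_0$ with $j$ doubled after each breakdown. By (ii) there are finitely many restarts, and by (i) the last run converges to a solution. When the constants are known, longer steps give polynomial rates.

**Corollary 4.6** *Assume (A1)–(A5), (T) and $0<\theta<L$. Put*
$$\nu=\frac{\theta}{L-\theta},$$
*and take $\epsilon_{n+1}\le\alpha_n^2$.*

*(i) Let $\psi(s)=\ln s-2\ln\ln s$ and $\alpha_n=(\psi(n+j+1)-\psi(n+j))/\chi$. For all sufficiently large $j$, the run is interior and converges to a solution $U_*$, with*
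$$\|U_n-U_*\|=O\big(n^{-\nu}(\ln n)^{2\nu}\big).$$

*(ii) Given $K\ge1$ and $0<\tau'\le\tau$, there are steps, depending only on $K,\tau',\chi$, for which the run is interior and converges to a solution $U_*$, with*
$$\|U_K-U_*\|\le C\|\Gamma_0\|(\tau'K)^{-\nu}.$$

**Proof** (i) For $j\ge8$ we have $0<\alpha_n\le1/(\chi(n+j))$ and
$$e^{\chi t_n}=\frac{(n+j)\ln^2j}{j\ln^2(n+j)}.$$
The sum in (13) is at most $\frac{\ln^2j}{\chi^2j}\sum_{i\ge j}\frac1{i\ln^2i}$, which tends to zero as $j\to\infty$. Apply (14).

(ii) Let $\kappa=\frac\chi4\sqrt{\tau'/K}$, and define the first $K$ steps by
$$t_n=\frac2\chi\ln(1+n\kappa),\qquad 0\le n\le K.$$
For $n<K$ we have $\alpha_n\le2\kappa/(\chi(1+n\kappa))$, so $\alpha_n^2e^{\chi t_n}\le\tau'/(4K)$. Continue with the steps (15), taking $j$ so large that the remainder of the sum in (13) is at most $\tau'/2$. Since $e^{\chi t_K}\ge\chi^2\tau'K/16$, the assertion follows from (14). □

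On a convex domain, the extra term in (5) compensates for the loss in (10) and permits a constant step.

**Theorem 4.7** *Assume (A1)–(A5), (T) and $\theta>0$, and let $D$ be convex. Choose a finite $r$ with $0<r\le d(u_0)$, and set*
$$R=\max\Big\{r,\frac{4\|\Gamma_0\|}\theta\Big\},\qquad\alpha=\frac{\theta r}{32L^2R},\qquad\omega=\frac{L\alpha^2}r .$$
*Every run of Algorithm 2 with $c_0\sqrt{\epsilon_n}\le\theta/2$ is interior and converges to a solution $U_*$, with*
$$\|U_n-U_*\|\le\frac{4c_1\|\Gamma_0\|}\theta\Big(1-\frac{\theta^2r}{160L^2R}\Big)^n .$$

**Proof** We show by induction that $u_{n+1}\in\Omega$ and
$$\tfrac\theta4\|u_{n+1}-u_n\|\le\|\Gamma_n\|-\|\Gamma_{n+1}\|. \tag{18}$$
Suppose this holds for all earlier indices. Then $\|u_n-u_0\|\le R$ and $\|\Gamma_n\|\le\|\Gamma_0\|$. If $\Gamma_n=0$ the run is stationary, so assume $\Gamma_n\ne0$. Put
$$\kappa=\frac{L\alpha R}r=\frac\theta{32L}\le\frac1{32},\qquad\omega_n=\omega\|\Gamma_n\|\le\frac{\kappa\alpha\theta}4<1,\qquad v=u_n+\omega_n(u_0-u_n).$$
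Convexity gives $d(v)\ge\omega_nr$, and (9) gives $\operatorname{dist}(\Gamma_n\mid F(v))\le L\omega_nR$. Since $u_{n+1}=v+\alpha\Gamma_n$ and $L\alpha\le1/32$, Lemma 4.4 yields
$$d(u_{n+1})\ge\omega_nr\big(e^{-L\alpha}-\kappa-\tfrac12\big)>0.$$

Let $h=u_{n+1}-u_n$, $E=v-u_n$ and $\Delta=\Gamma_{n+1}-\Gamma_n$. From $\|E\|\le\kappa\alpha\|\Gamma_n\|$ we obtain
$$\|h\|\ge\tfrac{31}{32}\alpha\|\Gamma_n\|,\qquad\|E\|\le\frac\theta{16L}\|h\|.$$
Lemma 4.2 gives $\|\Delta\|\le2L\|h\|$ and $\langle\Delta,h\rangle\le-\frac\theta2\|h\|^2$. Therefore
$$\begin{aligned}\alpha\big(\|\Gamma_{n+1}\|^2-\|\Gamma_n\|^2\big)&=2\langle h-E,\Delta\rangle+\alpha\|\Delta\|^2\\&\le\big(-\theta+\tfrac\theta4+\tfrac\theta8\big)\|h\|^2\ \le\ -\tfrac\theta2\,\alpha\|h\|\,\|\Gamma_n\|.\end{aligned}$$
This implies (18) and completes the induction. The run is interior because $\Omega$ is convex. Finally, (18) and the lower bound on $\|h\|$ give $\|\Gamma_{n+1}\|\le(1-\theta\alpha/5)\|\Gamma_n\|$. Sum (18) and apply Lemma 4.3. □

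## 5 Lower Bounds

This section shows that the order in Corollary 4.6(ii) is sharp for every pair $0<\theta<L$. Put $m=(L+\theta)/2$ and $k=(L-\theta)/2$. Given a set $D$ and a nonexpansive mapping $\Psi:H\to H$, take
$$\rho=1,\quad p(u)=mu,\quad S(u)=\{mu\},\quad G(u)=\{0\},\quad A\equiv\{0\},\quad N(x,y)=x-y.$$
Let $T(u)=\{k\Psi(u)\}$ on $D$ and $T(u)=\emptyset$ elsewhere. Then (A2)–(A5) hold with $a=b=m$ and $\ell=k$, which gives the prescribed $\theta$ and $L$. When $m=1$, we also have $\theta_0=\theta>0$.

The residual is the restriction to $D$ of
$$F(u)=-mu+k\Psi(u),$$
which has exactly one zero $u_*$ in $H$. Let $\mathcal P(u_0)$ be the class of these problems that satisfy (A1), (T), $d(u_0)\ge1$ and $\|F(u_0)\|\le4L$. By Corollary 4.6(ii), a single choice of $K$ steps achieves error $O(K^{-\nu})$ throughout this class, using $K$ evaluations of $T$.

**Theorem 5.1** *There is $c>0$, depending only on $\theta$ and $L$, such that the following hold for every $K\ge1$.*

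*(i) Let $\dim H\ge K+3$ and $\|u_0\|=2$. Consider any deterministic method that learns about $D$ and $\Psi$ only by evaluating $T$ at $K$ adaptively chosen points of $H$, and then returns $\hat u\in H$. For some problem in $\mathcal P(u_0)$, its output satisfies $\|\hat u-u_*\|\ge cK^{-\nu}$.*

*(ii) Let $H=\mathbb R^2$ and $u_0=(2,1)$. There is a problem in $\mathcal P(u_0)$, with convex $D$, for which $\|u_K-u_*\|\ge cK^{-\nu}$ under every choice of positive steps in (4) that keeps $u_1,\dots,u_K$ in $\Omega$.*

The problems depend on $K$. Part (i) uses two standard devices: a direction orthogonal to all queries [16], and a perturbation vanishing at all sample points [18].

**Proof** Let $h=c'K^{-\nu}$, where $c'\in(0,\frac12]$ will be taken small in terms of $\theta$ and $L$. Note that $L/\theta=1+1/\nu$.

(i) Write $u_0=2e_0$ and $v=\langle u,e_0\rangle$. Answer a query at $u$ with $\emptyset$ if $v<h$, and with $\{k(v-2h)_+e_0\}$ if $v\ge h$. This determines all queries and the output. We construct a problem consistent with these answers.

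Let $v_1,\dots,v_K$ be the $v$-coordinates of the queries. Choose a unit vector $e$ orthogonal to $e_0$, to the queries and to $\hat u$, and write $w=\langle u,e\rangle$. Define
$$Z=\{h\}\cup\{v_i\mid v_i\ge h\}\cup[2h,\infty),\qquad\psi(v)=\operatorname{dist}(v\mid Z),$$
$$\Psi(u)=(v-2h)_+e_0+\max\{-w,\psi(v)\}\,e .$$
The curve $v\mapsto((v-2h)_+,\psi(v))$ is $1$-Lipschitz, since one component vanishes on each side of $2h$. The squared increment of the maximum is at most the sum of the squared increments of $w$ and $\psi(v)$. Hence $\Psi$ is nonexpansive.

Put $g(v)=mv-k(v-2h)_+$. Along the flow of $F$,
$$\dot v=-g(v),\qquad\dot w=-mw+k\max\{-w,\psi(v)\}.$$
Let $f$ be the solution on $(0,\infty)$ of
$$g(v)f'(v)=mf(v)-k\max\{-f(v),\psi(v)\},\qquad f(h)=0 .$$
On $(0,h]$ it equals $\frac km(h-v+v\ln(v/h))$. So it extends continuously with $f(0)=kh/m$, and it is positive on $[0,h)$. On $[h,\infty)$, the inequality $gf'\le mf$ gives $f\le0$, and consequently
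$$-gf'\ge\max\{L|f|,\ k\psi\}. \tag{19}$$

Set $D=\{u\mid v\ge0,\ w\ge f(v)\}$. This set is the closure of its interior. The interior is forward invariant under the flow, because $v$ stays positive and the surface $w=f(v)$ consists of trajectories. By continuous dependence $D$ is forward invariant, which implies (T).

The set $Z$ cuts $[h,2h]$ into at most $K+1\le2K$ intervals, so $\int_h^{2h}\psi\ge h^2/(8K)$. Since $g\le2mh$ there, (19) gives $|f(2h)|\ge kh/(16mK)$. On $(2h,\infty)$ we have $g'=\theta$, so (19) shows that $|f|/g^{L/\theta}$ is nondecreasing. For $v\ge1$ we have $g(v)\ge\theta$, and therefore
$$|f(v)|\ge\frac{kh}{16mK}\Big(\frac\theta{2mh}\Big)^{L/\theta}=\frac k{16m}\Big(\frac\theta{2m}\Big)^{L/\theta}(c')^{-1/\nu}\ge1$$
if $c'$ is small. Thus $d(u_0)\ge1$. Also $\|F(u_0)\|=g(2)\le2L$, so the problem belongs to $\mathcal P(u_0)$.

Each query has $w=0$. It therefore lies in $D$ exactly when $v\ge h$, and in that case $\psi(v)=0$. So all the answers were correct. The solution is $u_*=(kh/m)e$, and $\hat u\perp e$ gives $\|\hat u-u_*\|\ge kh/m$.

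(ii) Write $u=(v,w)$, $s=v+w$ and $E=s-h-2w$. Define
$$\Psi(u)=\begin{cases}(v-h,\,-w),&E\ge0,\\ \frac12(s-h)\,(1,-1),&E\le0.\end{cases}$$
This is a translation, followed by projection onto a half-plane and a reflection. It is therefore nonexpansive. The flow of $F$ satisfies
$$\begin{aligned}\dot v&=-\theta v-kh,&\dot w&=-Lw&&(E\ge0),\\ \dot s&=-ms,&\dot w&=-mw+\tfrac k2(h-s)&&(E\le0).\end{aligned}\tag{20}$$
For $s\ge0$, let
$$f(s)=\frac k{2m}\big(h-s+s\ln(s/h)\big)\ge0,\qquad w_*=f(0)=\frac{kh}{2m},$$
and set
$$D=\{u\mid s\ge0,\ w\ge f(\min\{s,h\})\}.$$
This set is closed and convex. Its boundary consists of the zero $u_*=(-w_*,w_*)$ and two trajectories. One is the ray $s=0$, $w>w_*$. The other is the ray $w=0$, $s\ge h$, followed by the arc $w=f(s)$, $0<s\le h$. Thus (T) holds. Also $d(u_0)=1$ and $\|F(u_0)\|\le2\theta+kh+L\le4L$.

Since $\|u_K-u_*\|\ge s_K/\sqrt2$, it suffices to prove $s_K>h/4$. Suppose instead that $s_K\le h/4$. Then $E_0>0>E_K$. Let $j$ be the first index with $E_j<0$.

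Put $\bar v=v+kh/\theta$. For $n<j$,
$$\bar v_{n+1}=(1-\theta\alpha_n)\bar v_n,\qquad w_{n+1}=(1-L\alpha_n)w_n>0 .$$
Thus $\alpha_n<1/L$, and Bernoulli's inequality gives $w_j\le(\bar v_j/\bar v_0)^{L/\theta}\le\bar v_j/2$. The inequality $E_j<0$ says that $\bar v_j-mh/\theta<w_j$. Hence $\bar v_j<2mh/\theta$, and
$$w_j\le C_1h^{1+1/\nu},\qquad C_1=(m/\theta)^{L/\theta}. \tag{21}$$
For small $c'$, this is at most $f(h/2)=kh(1-\ln2)/(4m)$. Since $u_j\in\Omega$ and $E_j<0$, it follows that $h/2<s_j<2h$.

If $n<K$, $E_n<0$ and $s_n<2h$, then (20) gives $s_{n+1}=(1-m\alpha_n)s_n$. This is positive because $u_{n+1}\in\Omega$. Consequently
$$E_{n+1}=(1-m\alpha_n)E_n+\alpha_n\big(k(s_n-h)-mh\big)<0.$$
So the second line of (20) governs all steps with $j\le n<K$. For $j\le n\le K$, put
$$V_n=\frac{2m\,(w_n-f(s_n))}{ks_n}=\frac{2m}k\cdot\frac{w_n-w_*}{s_n}+1-\ln\frac{s_n}h .$$
Let $l_n=\ln(s_n/s_{n+1})>0$. From $w_{n+1}-w_*=(1-m\alpha_n)(w_n-w_*)-\frac k2\alpha_ns_n$, we obtain
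$$V_n-V_{n+1}=e^{l_n}-1-l_n\ge\tfrac12l_n^2 .$$
Here $V_K>0$, because $u_K\in\Omega$ and $s_K\le h$. By (21), $V_j\le(4mC_1/k)h^{1/\nu}$. The Cauchy–Schwarz inequality now yields
$$(\ln2)^2\le\Big(\sum_{n=j}^{K-1}l_n\Big)^2\le2KV_j\le\frac{8mC_1}k\,(c')^{1/\nu},$$
which is false for small $c'$. □

## 6 Summary

Under (A1)–(A5) and $\theta>0$, tangency is exactly the condition under which the method of [1] can reach a solution along an interior path from every start. The divergent step sum, which [1] assumes, can then be secured by an explicit rule. When $\theta<L$, the best worst-case error after $K$ steps has order $K^{-\theta/(L-\theta)}$. In infinite dimensions, no deterministic method based on evaluations does better. Convexity of the domain does not improve this order for the original iteration, but it allows Algorithm 2 to converge linearly. We have not determined whether the logarithmic factor in Corollary 4.6(i) is necessary, and Theorem 5.1(i) does not cover randomized methods.
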